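# One Attribute per Node: Inference Uniform over the Margins in the Cyclically Monotone Copula Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cyclically monotone copula Gaussian model of Zhang, Li and Xue links $p$ random vectors in $\mathbb R^d$ by transporting each of them to a standard Gaussian. The margins may be any absolutely continuous distributions. We ask how much can be learned uniformly over these margins. For fixed $d$ and $p$, and with no smoothness, support or moment condition, the answer is one attribute per node, in three exact senses. First, the minimax mean squared error for recovering the latent Gaussian scores of a node tends to $d-1$, against $d$ for the estimator that ignores the data. Second, the limiting minimax error for testing independence against a given root-$n$ alternative is that of a Gaussian experiment in which one least favorable coordinate of each node is observed. Third, a fixed alternative can be detected uniformly if and only if no choice of one direction per node makes the chosen coordinates independent. When $d\ge2$, no individual edge of the graph can be detected uniformly. The main tool is a stability property of optimal transport that holds uniformly over all source distributions.

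## 1 Introduction

The Gaussian copula graphical model is attractive because its margins cost almost nothing. The joint law of the ranks does not depend on them, so the guarantees for rank-based estimators hold for all continuous margins at once (Klaassen and Wellner, 1997; Liu et al., 2012; Xue and Zou, 2012).

Zhang, Li and Xue (2024) extend this model to nodes carrying $d$ attributes. They replace the monotone transformation of each node by its optimal transport map to $N(0,I_d)$. Related models are due to Bryan, Niles-Weed and Hoff (2021) and Fan and Henry (2023). The extension still allows arbitrary absolutely continuous margins, but its theory assumes bi-Lipschitz transport maps with a fixed constant. It is natural to ask what remains of the classical uniformity when the margins really are arbitrary.

Earlier results either fix the margins or restrict them. Empirical transport maps are consistent for each fixed source (Segers, 2022). Rates are known under regularity conditions (Hütter and Rigollet, 2021; Manole et al., 2024), which recent work has weakened (Ding, Li and Xue, 2024; Cazelles, Pauwels and Portales, 2026). Balakrishnan (2026) discusses the role of stability in such results and why $d=1$ is special. Independence tests based on transport ranks have a distribution-free level, while their consistency and local power have been studied at fixed margins (Shi, Drton and Han, 2022; Deb and Sen, 2023; Deb, Bhattacharya and Sen, 2021). To our knowledge, the minimax values over the unrestricted class have not been determined.

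We determine them for score recovery and for testing independence. Unfavorable margins can hide any $d-1$ prescribed coordinates of each latent node vector. The harder fact is that, in these problems, no margins can do worse, even if they change with the sample size, have arbitrarily heavy tails, or have structure on many scales. For a symmetric matrix $D$ with $d\times d$ blocks, define

$$
\kappa(D)^2=\min_{\|u_1\|=\dots=\|u_p\|=1}\ \sum_{j<k}\big(u_j^{\mathsf T}D_{jk}u_k\big)^2 . \tag{1}
$$

For fixed $d$ and $p$ we prove the following.

1. The minimax risk for the latent scores of one node tends to $d-1$.
2. For testing $\Sigma=I$ against $\Sigma=I+D/\sqrt n$, the minimax sum of the error probabilities tends to $2\Phi(-\kappa(D)/2)$.
3. Against a fixed $\Sigma$, this sum tends to $0$ if $\kappa(\Sigma)>0$, and equals $1$ for every $n$ otherwise.

For example, with two attributes per node, dependence is never uniformly detectable between two nodes, and is uniformly detectable for almost every $\Sigma$ among four.

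The remaining sections are arranged as follows. Section 2 gives the background and Section 3 constructs the least favorable margins. Section 4 defines the estimator and the test. Section 5 establishes uniform stability and the minimax risk, and Section 6 treats testing. Proofs are in the Supplementary Material at the end.

## 2 Background

### 2.1 The Model and the Minimax Risks

Let $Q=N(0,I_d)$, and let $\mathcal P$ be the set of absolutely continuous laws on $\mathbb R^d$. For $P\in\mathcal P$, let $T_P$ be the gradient of a convex function that pushes $P$ to $Q$, and let $\nabla\psi_P$ be its inverse. Let $\mathcal C$ be the set of positive definite $pd\times pd$ matrices with diagonal blocks $I_d$. For $\Sigma\in\mathcal C$ and $\mathbf P=(P_1,\dots,P_p)\in\mathcal P^p$, the model is

$$
X_j=\nabla\psi_{P_j}(Z_j),\qquad (Z_1,\dots,Z_p)\sim N(0,\Sigma).
$$

Nodes $j$ and $k$ are joined by an edge when $(\Sigma^{-1})_{jk}\ne0$. We observe $n$ independent copies of $X$, indexed by superscripts. Throughout, $d$ and $p$ are fixed and procedures may be randomized.

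For a single node, the minimax risk of score recovery is

$$
\mathcal R_n=\inf_{\tilde Z}\ \sup_{P\in\mathcal P}\ E\Big[\frac1n\sum_{i=1}^n\|\tilde Z^i-T_P(X^i)\|^2\Big].
$$

This is the loss bounded in Lemma 1 of Zhang, Li and Xue (2024). For $\Sigma_0,\Sigma_1\in\mathcal C$, the minimax testing error is

$$
\mathcal E_n(\Sigma_0,\Sigma_1)=\inf_{\tau}\Big\{\sup_{\mathbf P}E_{\Sigma_0,\mathbf P}\,\tau+\sup_{\mathbf P}E_{\Sigma_1,\mathbf P}(1-\tau)\Big\},
$$

where $\tau$ ranges over tests. The value $1$ means that no test improves on guessing.

### 2.2 Optimal Transport

We use three known facts. The symbol $\Rightarrow$ denotes weak convergence.

**(F1)** (Rockafellar, 1966; McCann, 1995.) A cyclically monotone set lies in the subdifferential of a proper lower semicontinuous convex function. Having cyclically monotone support is preserved by weak limits of couplings. If one of two laws is absolutely continuous, they have exactly one such coupling. Under it, the other variable is the gradient of a convex function evaluated at the absolutely continuous one.

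**(F2)** (Ranga Rao, 1962.) If $\mu_n\Rightarrow\mu\in\mathcal P$, then $\mu_n(C)\to\mu(C)$ uniformly over convex Borel sets $C$.

**(F3)** If $P\in\mathcal P$ and $T_P^\mu$ is the cyclically monotone map from $P$ to $\mu$, then
$$\int\|T_P^\mu-T_P\|^2\,dP\le2\,\mathrm{KL}(\mu\,|\,Q).$$

When $P$ has a second moment, (F3) follows from the 1-convexity of $\mathrm{KL}(\cdot\,|\,Q)$ along generalized geodesics (Ambrosio, Gigli and Savaré, 2008, Section 9.3). Indeed, with $\Delta$ denoting the left side, convexity gives $0\le t\,\mathrm{KL}(\mu|Q)-t(1-t)\Delta/2$ for $0<t<1$. The general case follows by truncating $P$ and applying (F1) and Fatou's lemma.

### 2.3 Spatial Ranks

Put $\nu(x,x')=(x-x')/\|x-x'\|$, with $\nu(x,x)=0$. The spatial rank function of any law $P$ is $S_P(x)=\int\nu(x,\xi)\,dP(\xi)$ (Chaudhuri, 1996; Koltchinskii, 1997). It satisfies

$$
\|S_P(x)-S_P(x')\|^2\le\int\|\nu(x,\xi)-\nu(x',\xi)\|^2dP(\xi)\le2\big\langle\nu(x,x'),\,S_P(x)-S_P(x')\big\rangle. \tag{2}
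$$

The first inequality is Jensen's. For the second, let $a=\nu(x,\xi)$ and $a'=\nu(x',\xi)$. If $\xi\notin\{x,x'\}$, then
$$2\langle a-a',x-x'\rangle=(\|x-\xi\|+\|x'-\xi\|)\,\|a-a'\|^2\ge\|x-x'\|\,\|a-a'\|^2.$$
Otherwise $a-a'=\nu(x,x')$, and the bound is immediate.

## 3 Least Favorable Margins

Strongly anisotropic transport maps are close to triangular maps (Carlier, Galichon and Santambrogio, 2010). A triangular map can add a rapidly varying function of the first coordinate to all the others. In a finite sample, such a function looks like independent noise. Concealing dependence at fine scales is also the idea behind the hardness theorem of Shah and Peters (2020).

**Proposition 1.** *Fix $n$, $\eta>0$ and unit vectors $u_1,\dots,u_p$. There are a prior on $\mathcal P^p$ and a random array $(\xi_j^i)$, independent of the latent sample, with the following property. For every $\Sigma\in\mathcal C$, the law of $(Z_j^i,X_j^i)_{i,j}$ under the prior is within $\eta$, in total variation, of the law of*
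$$\big(Z_j^i,\ u_ju_j^{\mathsf T}Z_j^i+\xi_j^i\big)_{i,j}.$$

**Remark 1.** These margins have smooth positive densities and bi-Lipschitz transport maps. Their Lipschitz constants depend on $n$ and $\eta$, so there is no conflict with consistency at fixed margins. The resulting lower bounds apply to all procedures, including those that first standardize the attributes.

## 4 Estimation

### 4.1 Smoothed Transport Scores

We estimate the latent scores of one node in three steps.

1. As in Zhang, Li and Xue (2024), draw an independent sample of size $n$ from $Q$ and solve the optimal assignment problem with quadratic cost. Let $\hat Z^i$ be the point assigned to $X^i$.
2. Compute the empirical spatial ranks $\hat S^i=n^{-1}\sum_l\nu(X^i,X^l)$.
3. Partition $\mathbb R^d$ by a grid of cubes of side $b$, shifted by an independent uniform vector in $[0,b]^d$. Let $\tilde Z^i$ be the average of the $\hat Z^l$ for which $\hat S^l$ lies in the same cube as $\hat S^i$.

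### 4.2 A Test Statistic

Compute these scores at each node, with independent reference samples and shifts. Center them to obtain $\zeta_j^i$, and put $\hat V_j=n^{-1}\sum_i\zeta_j^i(\zeta_j^i)^{\mathsf T}$. For a given $D$, define

$$
\Lambda_n=\frac{n^{-1/2}\sum_i\sum_{j<k}(\zeta_j^i)^{\mathsf T}D_{jk}\,\zeta_k^i}{\big\{\sum_{j<k}\operatorname{tr}(D_{jk}^{\mathsf T}\hat V_jD_{jk}\hat V_k)\big\}^{1/2}},
$$

with $\Lambda_n=0$ if the denominator vanishes.

## 5 Uniform Stability and Minimax Risk

Call $U_n$ a *$\mu$-score* of a sequence of random vectors $X_n$ if $U_n\Rightarrow\mu$ and the law of each $(X_n,U_n)$ has cyclically monotone support. Nothing is assumed about the laws of the $X_n$. Two scores of the same sequence need not be close. They are, however, asymptotically monotone with respect to each other.

**Lemma 1.** *Let $U_n$ and $W_n$ be $\mu$-scores of $X_n$, where $\mu\in\mathcal P$. Let $(X_n',W_n')$ be a copy of $(X_n,W_n)$ independent of $(X_n,U_n)$. Then, for every $\varepsilon>0$,*
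$$
\mathbb P\big(\langle\nu(X_n,X_n'),\,U_n-W_n'\rangle<-\varepsilon\big)\to0. \tag{3}
$$

The proof starts from the comparison of potentials in Aleksandrov's lemma, as used by McCann (1995) for uniqueness. A random shift and a counting argument make that comparison uniform. Combined with (2), property (3) ties the spatial rank to the score.

**Lemma 2.** *Let $(X_n,U_n)$ and $(X_n',W_n')$ be any independent pairs satisfying (3), and let $S_n$ be spatial rank functions of arbitrary laws. Suppose that $(S_n(X_n),U_n)\Rightarrow(Y,U)$ and $(S_n(X_n'),W_n')\Rightarrow(Y',W')$, where $U$ and $W'$ have positive densities. Then there is one Borel function $y$ with $Y=y(U)$ and $Y'=y(W')$ almost surely.*

Applying both lemmas along subsequences gives the following.

**Corollary 1.** *Let $U_n,W_n$ be $\mu$-scores of $X_n$, where $\mu$ has a positive density, and let $S_n$ be any spatial rank functions. If $(S_n(X_n),U_n)$ converges in law, its limit has the form $(y(U),U)$, and $(S_n(X_n),W_n)$ has the same limit.*

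The next lemma shows that the spatial rank always retains a full coordinate's worth of variance.

**Lemma 3.** *Let $P_n\in\mathcal P$ be arbitrary, $Z\sim Q$ and $X_n=\nabla\psi_{P_n}(Z)$. Along a subsequence, $S_{P_n}(X_n)$ converges in probability to some $Y=y(Z)$. For every such limit, almost surely,*
$$
\operatorname{Cov}(Z\mid Y)\ \text{is singular}\qquad\text{and}\qquad\operatorname{Cov}(Z\mid Y)\preceq I_d .
$$
*In particular, $E\|Z-E(Z\mid Y)\|^2\le d-1$.*

This resembles the disintegration of a measure on the faces of a convex function (Caravenna and Daneri, 2010) and the persistence of log-concavity along needles (Klartag, 2017). Here the potentials $\psi_{P_n}$ need not have a nondegenerate limit under any normalization.

**Theorem 1.** *For every $d\ge1$ the following hold.*

*(i) $\mathcal R_n\ge d-1$ for every $n$.*

*(ii) For each $\varepsilon>0$ and all sufficiently small fixed $b$, the scores of Section 4.1 satisfy*
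$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}E\Big[\frac1n\sum_i\|\tilde Z^i-T_P(X^i)\|^2\Big]\le d-1+\varepsilon.$$
*Consequently, $\mathcal R_n\to d-1$.*

*(iii) For every $n$, the unsmoothed scores $\hat Z^i$ have worst-case risk at least $2(d-1)$.*

For $d=1$ this recovers the uniform consistency available from ordinary ranks. For $d\ge2$, the raw transport scores are no better in the worst case than the constant $0$. The smoothed scores improve on that constant by one unit in the limit, and no estimator does better.

## 6 Testing the Graph

We first test the empty graph against local alternatives.

**Theorem 2.** *Let $D$ be symmetric with zero diagonal blocks. Then*
$$
\lim_{n\to\infty}\mathcal E_n\big(I,\ I+D/\sqrt n\big)=2\Phi\big(-\kappa(D)/2\big).
$$
*If $\kappa(D)>0$, the test that rejects when $\Lambda_n>\kappa(D)/2$ asymptotically comes within any prescribed distance of this value, provided $b$ is small enough.*

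With known margins, the same formula holds with $\sum_{j<k}\|D_{jk}\|_{\mathrm F}^2$ in place of $\kappa(D)^2$. The ratio of these two numbers is therefore the exact efficiency of inference that is uniform over the margins. The same functional decides the problem for fixed alternatives.

**Theorem 3.** *Let $\Sigma\in\mathcal C$. If $\kappa(\Sigma)=0$, then $\mathcal E_n(I,\Sigma)=1$ for every $n$. If $\kappa(\Sigma)>0$, then $\mathcal E_n(I,\Sigma)\to0$.*

The criterion has two thresholds in the number of nodes.

**Proposition 2.** *Let $D$ range over symmetric matrices with zero diagonal blocks.*

*(i) If $p\le d$, then $\kappa(D)=0$ for every $D$.*

*(ii) If $d<p<2d$, then both $\{\kappa=0\}$ and $\{\kappa>0\}$ have nonempty interior.*

*(iii) If $p\ge2d$, then $\kappa(D)>0$ for Lebesgue almost every $D$.*

*(iv) If $p\ge d$ and $D_{jk}=I_d$ for all $j\ne k$, then $\kappa(D)^2=p(p-d)/(2d)$.*

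In case (iv) with $p\ge2$, the efficiency is $(p-d)/\{d^2(p-1)\}$. As another example, take $\Sigma=R\otimes I_2$ for a correlation matrix $R$. Then $\kappa(\Sigma)=0$ requires $u_j\perp u_k$ in the plane whenever $R_{jk}\ne0$ and $j\ne k$. So dependence is uniformly detectable exactly when the graph of nonzero correlations contains an odd cycle.

Dependence that can be detected still cannot be attributed to a particular edge.

**Corollary 2.** *Let $d\ge2$, $\Sigma\in\mathcal C$ and $j\ne k$. There is $\Sigma'\in\mathcal C$ whose graph has no edge between $j$ and $k$ and for which $\mathcal E_n(\Sigma',\Sigma)=1$ for every $n$.*

## 7 Conclusion

For score recovery and for testing independence, arbitrary margins leave exactly one attribute per node. When $d\ge2$, uniform edge selection requires some restriction on the margins.

Our upper bounds use compactness. They give no rate for $\mathcal R_n-(d-1)$ and do not cover growing $p$. Proposition 1 also shows that $\kappa(\Sigma_1-\Sigma_0)>0$ is necessary for distinguishing any two matrices in $\mathcal C$ uniformly. We have proved sufficiency only when one of them is $I$, and the general case remains open.

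## Supplementary Material

### S.1 Proof of Proposition 1

For $d=1$, take $P_j=Q$ and $\xi=0$. Let $d\ge2$ and $\eta'=\eta/(3p)$. At node $j$, use an orthonormal basis beginning with $u_j$, and write $z=(s,t)\in\mathbb R\times\mathbb R^{d-1}$.

Choose disjoint compact intervals $I_1,\dots,I_N$ such that $n$ independent standard normal variables fall in $n$ distinct intervals with probability at least $1-\eta'$. Choose $L$ with $nE\|t\|_1/(2L)\le\eta'$ for $t\sim N(0,I_{d-1})$. Draw $w_1,\dots,w_N$ independently and uniformly from $[-L,L]^{d-1}$. Put $w(s)=\sum_lg_l(s)w_l$, where the smooth functions $g_l$ take values in $[0,1]$, have disjoint compact supports, and equal $1$ near $I_l$.

Let $h$ be a smooth compactly supported vector field on $\mathbb R^{d-1}$ that equals the identity near the closed unit ball. Set

$$
\psi(s,t)=\tfrac12s^2+\lambda\Big\{\tfrac12\|t\|^2+\langle w(s),\,Rh(t/R)\rangle\Big\}.
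$$

Take $R$ so large that $n\,\mathbb P(\|t\|>R)\le\eta'$ and the $t$-Hessian of the inner product has norm at most $1/2$. The $tt$ block of $\nabla^2\psi$ is then at least $\lambda I/2$. The mixed block is $O(\lambda)$ and the $ss$ entry is $1+O(\lambda)$, so the Schur complement is $1+O(\lambda)$. These bounds are uniform in $(s,t)$ and in the $w_l$. Thus, for small $\lambda$, the function $\psi$ is strongly convex with bounded Hessian. Let $P_j=(\nabla\psi)_\#Q$.

Outside an event of probability at most $2\eta'$ determined by the latent sample,
$$X_j^i=\big(s^i,\ \lambda(t^i+w_{l(i)})\big)$$
with distinct indices $l(i)$. Given the latent sample, the law of $(t^i+w_{l(i)})_i$ is within $\sum_i\|t^i\|_1/(2L)$ in total variation of that of $n$ independent uniform vectors in $[-L,L]^{d-1}$. Use independent draws at different nodes and add the errors. ∎

### S.2 Proof of Lemma 1

We suppress $n$. By (F1), $U\in\partial\varphi(X)$ and $W\in\partial v(X)$ for convex functions $\varphi,v$, with conjugates $\varphi^*,v^*$. Take $N$ independent copies $(X^i,U^i,W^i)$. Take also one independent vector $\theta$, uniform on the centered ball $B$ of radius $\delta\le\min(1,\varepsilon/2)$. Define

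$$
\begin{aligned}
a_i&=v(X^i)-\varphi(X^i)-\langle\theta,X^i\rangle,\\
\alpha_i&=\varphi^*(U^i)-v^*(U^i+\theta),\\
\beta_i&=\varphi^*(W^i-\theta)-v^*(W^i).
\end{aligned}
$$

The values $\alpha_i=-\infty$ and $\beta_i=+\infty$ are allowed. Fenchel's equality gives

$$
\begin{aligned}
\ell_i&:=a_i-\alpha_i=v(X^i)+v^*(U^i+\theta)-\langle X^i,U^i+\theta\rangle,\\
r_j&:=\beta_j-a_j=\varphi(X^j)+\varphi^*(W^j-\theta)-\langle X^j,W^j-\theta\rangle.
\end{aligned}
$$

Bound $v^*$ from below by testing at $X^j$, and $\varphi^*$ by testing at $X^i$. The subgradient inequalities then yield

$$
\min(\ell_i,r_j)\ge\langle X^i-X^j,\ W^j-U^i-\theta\rangle. \tag{4}
$$

Taking $j=i$ shows that $\alpha_i\le a_i\le\beta_i$.

*Step 1: one interval rarely contains another center.* Condition on $X^2=x$, and put
$$
F=\big\{(z,z'):\ \varphi^*(z)-\langle x,z\rangle<v^*(z')-\langle x,z'\rangle+v(x)-\varphi(x)\big\}.
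$$
Then
$$
\mathbb P(\alpha_1<a_2\le\beta_1\mid X^2=x)=\mathbb P\big((U,U+\theta)\in F\big)-\mathbb P\big((W-\theta,W)\in F\big). \tag{5}
$$

For fixed $z'$, the section $F^{z'}$ is convex, and the first term on the right equals
$$|B|^{-1}\int\mathbb P\big(U\in F^{z'}\cap(z'+B)\big)\,dz'.$$
By (F2) and tightness, replacing the law of $U$ by $\mu$ changes this by $o(1)$, uniformly in $F$. For fixed $z$, the section of the complement of $F$ is convex, so the same argument applies to the second term.

Let $f$ be the density of $\mu$. After the replacement, the two pairs in (5) have densities $f(z)1_B(z'-z)/|B|$ and $f(z')1_B(z'-z)/|B|$. Hence (5) is at most $\omega(\delta)+o(1)$, where
$$\omega(\delta)=\sup_{\|\theta\|\le\delta}\|f(\cdot+\theta)-f\|_{L^1}\to0\quad\text{as }\delta\to0.$$
Replacing $<$ by $\le$ in $F$ gives the same bound for $\mathbb P(\alpha_1\le a_2<\beta_1)$. Therefore, with probability at least $1-2N^2\omega(\delta)-o(1)$,

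$$
a_j\notin[\alpha_i,\beta_i]\quad\text{whenever }i\ne j\text{ and }\alpha_i<\beta_i. \tag{6}
$$

*Step 2: counting.* Call $(i,j)$ bad if $U^i,W^i,U^j,W^j$ all have norm at most $R$ and
$$\langle X^i-X^j,W^j-U^i\rangle>\varepsilon\|X^i-X^j\|.$$
For such a pair, the subgradient inequalities give $|a_i-a_j|\le(2R+1)\|X^i-X^j\|$. By (4), $\min(\ell_i,r_j)>0$ and
$$|a_i-a_j|\le K\min(\ell_i,r_j),\qquad K=2(2R+1)/\varepsilon.$$

Assume (6), fix $i$, and consider the bad pairs $(i,j)$ with $r_j\ge\ell_i$. Their centers $a_j$ lie within $K\ell_i$ of $a_i$. By (6), they are more than $\ell_i$ apart from each other. So there are at most $2K+1$ of them, and at most one if $\ell_i=\infty$. Fixing $j$ treats the pairs with $\ell_i\ge r_j$ in the same way. There are thus at most $2N(2K+1)$ bad pairs, and

$$
\limsup_n\mathbb P\big((1,2)\text{ is bad}\big)\le\frac{2(2K+1)}{N-1}+2N^2\omega(\delta).
$$

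Let $\delta\to0$, then $N\to\infty$, and finally $R\to\infty$. ∎

### S.3 Proof of Lemma 2

Along a subsequence, $\nu(X_n,X_n')$ converges jointly with the other variables to a vector $\nu_\infty$ of norm at most $1$. The limits $(Y,U)$ and $(Y',W')$ are independent. By (3) and (2), almost surely,
$$
\langle\nu_\infty,W'-U\rangle\le0,\qquad\langle\nu_\infty,Y-Y'\rangle\ge\tfrac12\|Y-Y'\|^2 .
$$

Fix $y_0\ne y_0'$, and let $B,B'$ be sufficiently small open balls around these points. On $\{Y\in B,\,Y'\in B'\}$ we then have $\langle\nu_\infty,\nu(y_0,y_0')\rangle\ge\|y_0-y_0'\|/4$. On this event, $W'-U$ therefore avoids a fixed open cone $\Gamma$ around $y_0-y_0'$.

Let $f$ and $f'$ be the densities of $\mathbb P(U\in\cdot,\,Y\in B)$ and $\mathbb P(W'\in\cdot,\,Y'\in B')$. By independence,
$$\int\sqrt{f(z)f'(z+\xi)}\,dz=0\quad\text{for almost every }\xi\in\Gamma.$$
The integral is continuous in $\xi$. Letting $\xi\to0$ gives $ff'=0$ almost everywhere.

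Countably many such products $B\times B'$ cover the complement of the diagonal. So, for almost every $z$, the product of the conditional laws of $Y$ given $U=z$ and of $Y'$ given $W'=z$ is carried by the diagonal. Both laws must be the same point mass, and we call its location $y(z)$. ∎

### S.4 Proof of Lemma 3

Write $S_n=S_{P_n}$. By Corollary 1, $(S_n(X_n),Z)\Rightarrow(y(Z),Z)$ along a subsequence. Since $Z$ is fixed, approximating $y$ by continuous functions shows that $S_n(X_n)\to y(Z)$ in probability.

Below, a decorated $X_n$ denotes the image under $\nabla\psi_{P_n}$ of the equally decorated $Z$. Suppose that $\bar Z$ is absolutely continuous, that $y(\bar Z)=y(Z)$, and that $Z'\sim Q$ is independent of $(Z,\bar Z)$. Then $S_n(\bar X_n)-S_n(X_n)\to0$ in probability, and (2) gives

$$
\nu(\bar X_n,X_n')-\nu(X_n,X_n')\to0\quad\text{in }L^2. \tag{7}
$$

Whenever $y(\bar Z)$ and $y(Z)$ have the same law, we can couple $\bar Z$ and $Z$ so that these two variables are equal.

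*Singularity.* Let $Z^0,\dots,Z^d$ be conditionally independent copies of $Z$ given $Y$. Let $Z'^0,\dots,Z'^d$ be an independent copy of this family. Two applications of (7) show that

$$
\nu(X_n^i,X_n'^j)-\nu(X_n^0,X_n'^0)\to0\quad\text{in }L^2\text{ for all }i,j. \tag{8}
$$

Monotonicity and a joint weak limit then give a random unit vector $\nu_\infty$ with $\langle\nu_\infty,Z^i-Z'^j\rangle\ge0$ for all $i,j$. So the convex hulls of the two families have disjoint interiors almost surely.

The hulls are independent and identically distributed. Hence no rational point is interior to the first hull with positive probability, and $Z^0,\dots,Z^d$ are almost surely affinely dependent. The conditional law of $Z$ is therefore carried by an affine hyperplane.

*The bound by $I_d$.* Let $h$ be bounded with $E[h(Z)\mid Y]=0$. For small $t>0$, put $\mu=(1+th)Q$. The law of $y$ is the same under $\mu$ and $Q$, so we may take $\bar Z\sim\mu$ with $y(\bar Z)=Y$. We claim that, along a further subsequence,

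$$
\big(Y,\ T_{P_n}^\mu(X_n)\big)\Rightarrow(Y,\bar Z). \tag{9}
$$

Choose the subsequence so that $\nu(X_n,X_n')$ converges in law to a unit vector $\nu_\infty$. Call $a\in\mathbb R^d$ good if $\mathbb P(\langle a,\nu_\infty\rangle=0)=0$. By Fubini's theorem, almost every $a$ is good.

For good $a$, let $F_n$ be the distribution function of $\langle a,X_n\rangle$, and put
$$\Delta_n=\big|F_n(\langle a,X_n\rangle)-F_n(\langle a,\bar X_n\rangle)\big|.$$
This is the conditional probability that $\langle a,\nu(X_n,X_n')\rangle$ and $\langle a,\nu(\bar X_n,X_n')\rangle$ have opposite signs. So $E\Delta_n\to0$ by (7). If a number $c$ lies between $\langle a,X_n\rangle$ and $\langle a,\bar X_n\rangle$, then the uniform variable $F_n(\langle a,X_n\rangle)$ is within $\Delta_n$ of $F_n(c)$. Thus the probability that the hyperplane $\{\langle a,x\rangle=c\}$ separates $X_n$ from $\bar X_n$ tends to zero, uniformly in $c$.

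Take finitely supported laws $\mu_k\Rightarrow\mu$ such that all differences of distinct atoms of each $\mu_k$ are good. The map $T_{P_n}^{\mu_k}$ sends $x$ to the atom $z_l$ maximizing $\langle x,z_l\rangle-c_l$, for suitable constants $c_l$. For fixed $k$, its value is determined by a fixed number of hyperplanes with good normals. We can therefore let $k_n\to\infty$ so slowly that $G_n=T_{P_n}^{\mu_{k_n}}$ satisfies
$$\mathbb P\big(G_n(X_n)\ne G_n(\bar X_n)\big)\to0.$$

Now $\bar Z$ and $G_n(\bar X_n)$ are $\mu$-scores of $\bar X_n$. Corollary 1 gives $(S_n(\bar X_n),G_n(\bar X_n))\Rightarrow(Y,\bar Z)$, and hence $(S_n(X_n),G_n(X_n))\Rightarrow(Y,\bar Z)$. Next, $G_n(X_n)$ and $T_{P_n}^\mu(X_n)$ are $\mu$-scores of $X_n$. A second application of Corollary 1 proves (9).

Let $e$ be a bounded continuous vector field. Since $Z=T_{P_n}(X_n)$, and $T_{P_n}^\mu(X_n)$ has the fixed law $\mu$, (9) and (F3) give

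$$
\begin{aligned}
t\,E\big[h(Z)\langle e(Y),Z\rangle\big]&=E\langle e(Y),\bar Z-Z\rangle\\
&=\lim_nE\big\langle e(Y),\,T_{P_n}^\mu(X_n)-T_{P_n}(X_n)\big\rangle\\
&\le\|e(Y)\|_{L^2}\sqrt{2\,\mathrm{KL}(\mu|Q)} .
\end{aligned}
$$

Here $2\,\mathrm{KL}(\mu|Q)=t^2Eh^2+O(t^3)$. Let $t\to0$, and then let $h$ approach $\langle e(Y),Z-E(Z|Y)\rangle$ in $L^2$. We obtain
$$E\big[e(Y)^{\mathsf T}\operatorname{Cov}(Z|Y)\,e(Y)\big]\le E\|e(Y)\|^2.$$
Since $e$ is arbitrary, $\operatorname{Cov}(Z|Y)\preceq I_d$. ∎

### S.5 Proof of Theorem 1

*Parts (i) and (iii).* Use Proposition 1 with one node, and write $Z^i=(s^i,t^i)$ as in its proof. Under the comparison law, $t^i$ is independent of the data. Under the prior, every estimator therefore satisfies
$$E\min(\|\tilde t^i-t^i\|^2,M)\ge\inf_cE\min(\|c-t^i\|^2,M)-M\eta.$$
The infimum is attained at $c=0$. Letting $\eta\to0$ and then $M\to\infty$ proves (i).

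By exchangeability, $\hat Z^i\sim Q$. Its risk is thus at least $2(d-1)-2E\langle\hat t^i,t^i\rangle$. The last expectation vanishes under the comparison law. Under both laws, the integrand is bounded by $\|t^i\|$ times the largest norm in the reference sample, which is square integrable. The expectation is therefore $O(\sqrt\eta)$ for fixed $n$, proving (iii).

*Part (ii), Step 1: a mesh that suits every margin.* We claim that, for all small $b$, every $P\in\mathcal P$ and every grid of side $b$,

$$
E\big\|Z-E(Z\mid\text{cube containing }S_P(X))\big\|^2\le d-1+\varepsilon. \tag{10}
$$

Otherwise (10) fails for some $P_n$ and some grids with $b_n\to0$. Take the limit $Y$ from Lemma 3, and a bounded continuous $g$ with $E\|Z-g(Y)\|^2<d-1+\varepsilon$. The value of $g$ at the center of the cube containing $S_{P_n}(X_n)$ converges to $g(Y)$ in $L^2$. This is a contradiction.

*Step 2: convergence of the estimator.* Fix such a $b$, any sequence $P_n$, and a subsequence as in Lemma 3. For almost every shift, $Y$ almost surely avoids the boundaries of the cubes. Condition on such a shift, and put
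$$m_b(Z)=E(Z\mid\text{cube containing }Y).$$
The left side of (10) equals $d-\sum_A\|E(Z1_A)\|^2/\mathbb P(A)$, summed over the finitely many cube events of positive probability. Each term converges along the subsequence. For cubes whose probability tends to zero, this follows from the bound $E(\|Z\|^21_A)$. Hence

$$
E\|Z-m_b(Z)\|^2\le d-1+\varepsilon,\qquad\text{equivalently}\qquad E\|m_b(Z)\|^2\ge1-\varepsilon. \tag{11}
$$

It remains to prove

$$
E\|\tilde Z^1-m_b(Z^1)\|^2\to0. \tag{12}
$$

Take the latent and reference samples to be initial segments of infinite independent sequences. Since $E\|\hat S^1-S_{P_n}(X^1)\|^2\le1/n$, we have $n^{-1}\sum_i\|\hat S^i-y(Z^i)\|\to0$ in probability. It suffices to work along further subsequences on which this holds almost surely.

Fix a typical realization and draw $i$ uniformly from $\{1,\dots,n\}$. Both $Z^i$ and $\hat Z^i$ are $Q$-scores of $X^i$, and $(\hat S^i,Z^i)\Rightarrow(Y,Z)$. Corollary 1 gives $(\hat S^i,\hat Z^i)\Rightarrow(Y,Z)$. The second moments of $\hat Z^i$ also converge.

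The average in each cube of positive limiting mass therefore converges to the corresponding value of $m_b$. By Jensen's inequality, the other cubes contribute $o(1)$ to $n^{-1}\sum_i\|\tilde Z^i\|^2$. The fraction of indices for which $\hat S^i$ and $y(Z^i)$ lie in different cubes tends to zero. Thus $n^{-1}\sum_i\|\tilde Z^i-m_b(Z^i)\|^2\to0$.

This average is bounded by the uniformly integrable quantity $2n^{-1}\sum_i(\|\hat Z^i\|^2+\|m_b(Z^i)\|^2)$. Exchangeability now gives (12). The expectation in (12) is at most $4d$, so we may integrate over the shift. Since the sequence $P_n$ was arbitrary, (11) and (12) prove (ii). ∎

### S.6 Proof of Theorem 2

Write $\kappa=\kappa(D)$. Under $\Sigma=I$, the log likelihood ratio of the latent sample is

$$
n^{-1/2}\sum_i\sum_{j<k}(Z_j^i)^{\mathsf T}D_{jk}Z_k^i-\tfrac12\sum_{j<k}\|D_{jk}\|_{\mathrm F}^2+o_P(1). \tag{13}
$$

*Lower bound.* Apply Proposition 1 with minimizers $u_j$ of (1), and let $\eta\to0$. Then $\mathcal E_n$ is at least the smallest total error of a test based on the variables $u_j^{\mathsf T}Z_j^i$. By the scalar version of (13), their log likelihood ratio tends to $N(-\kappa^2/2,\kappa^2)$ under the null. That smallest error therefore tends to $2\Phi(-\kappa/2)$. This also settles the case $\kappa=0$.

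*Upper bound.* Let $\kappa>0$ and $0<\varepsilon<1$, and choose $b$ as in (10). Take any sequence of margins. Pass to a subsequence on which Lemma 3 applies at every node, and condition on the shifts as in S.5. Write $m_j$ for the function $m_b$ at node $j$, and set
$$V_j=E[m_j(Z_j)m_j(Z_j)^{\mathsf T}]=E[m_j(Z_j)Z_j^{\mathsf T}].$$
By (11) and (12), $\operatorname{tr}V_j\ge1-\varepsilon$ and $\hat V_j\to V_j$ in probability.

If $(a_i)$ and $(c_i)$ are independent exchangeable real arrays with $\sum_ia_i=0$, then
$$
E\Big(n^{-1/2}\sum_ia_ic_i\Big)^2=Ea_1^2\,(Ec_1^2-Ec_1c_2)\le2\,Ea_1^2\,Ec_1^2 .
$$
Under the null, this bound and (12) let us replace each $\zeta_j^i$ by the empirically centered $m_j(Z_j^i)$. Removing the centering costs $O_P(n^{-1/2})$. So the numerator of $\Lambda_n$ is
$$
n^{-1/2}\sum_i\sum_{j<k}m_j(Z_j^i)^{\mathsf T}D_{jk}\,m_k(Z_k^i)+o_P(1).
$$
The variance of this sum, and its covariance with the leading term of (13), both equal
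$$\sigma^2=\sum_{j<k}\operatorname{tr}(D_{jk}^{\mathsf T}V_jD_{jk}V_k).$$

By the spectral theorem, $V_j/\operatorname{tr}V_j=E[u_ju_j^{\mathsf T}]$ for independent random unit vectors $u_j$. Consequently,
$$\sigma^2\ge(1-\varepsilon)^2\,E\sum_{j<k}(u_j^{\mathsf T}D_{jk}u_k)^2\ge(1-\varepsilon)^2\kappa^2.$$

The central limit theorem and Le Cam's third lemma give $\Lambda_n\Rightarrow N(0,1)$ under the null and $\Lambda_n\Rightarrow N(\sigma,1)$ under the alternative. Integrate over the shifts. Since the margins were arbitrary, the upper limit of the worst-case total error is at most
$$\Phi(-\kappa/2)+\Phi(-\kappa/2+\varepsilon\kappa).$$
Letting $\varepsilon\to0$ completes the proof. ∎

### S.7 Proof of Theorem 3

If $\kappa(\Sigma)=0$, the variables $u_j^{\mathsf T}Z_j$ have the same joint law under $\Sigma$ and $I$ for suitable $u_j$. Proposition 1 then gives $\mathcal E_n=1$.

Let $\kappa(\Sigma)>0$. For $j<k$, consider the bounded Lipschitz distance between the law of $(S_{P_j}(X_j),S_{P_k}(X_k))$ and the product of its marginals. Let $\rho(\mathbf P)$ be the largest of these distances. Its empirical version, computed from the $\hat S_j^i$, is consistent uniformly over all margins and copula matrices. This is because spatial ranks lie in the unit ball and are estimated with mean squared error at most $1/n$. The distance is zero under the null. It thus suffices to show that $\inf_{\mathbf P}\rho(\mathbf P)>0$ under $\Sigma$.

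Suppose not. Lemma 3 yields a sequence of margins with pairwise independent limits $Y_j=y_j(Z_j)$. In this proof, put $m_j=E(Z_j\mid Y_j)$ and $V_j=Em_jm_j^{\mathsf T}$. We construct unit vectors $u_j\in\operatorname{range}V_j$ with $u_j^{\mathsf T}\Sigma_{jk}u_k=0$ for all $j\ne k$. This contradicts $\kappa(\Sigma)>0$.

*Step 1: nodes with essentially bounded $m_j$.* Drop the index $j$. For independent $Z'\sim Q$, monotonicity gives $\langle\nu(X_n,X_n'),Z'-Z\rangle\le0$. Given $Z$, the vector $\nu(X_n,X_n')$ has mean $S_n(X_n)$ and total variance $1-\|S_n(X_n)\|^2$. Applying the Cauchy–Schwarz inequality and passing to the limit, we get
$$
E\big[\langle Y,Z'-Z\rangle_+\mid Z\big]\le(1-\|Y\|^2)^{1/2}(\|Z\|^2+d)^{1/2}.
$$
Let $R=\operatorname{ess\,sup}\|m\|+\sqrt d$. By Lemma 3, the event $\|Z\|\le R$ has positive conditional probability given $Y$. On that event the left side is at least $\|Y\|E(G-R)_+$, where $G\sim N(0,1)$. Hence $\|Y\|\le1-\eta$ almost surely for some $\eta\in(0,1)$.

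Translate and dilate $P_n$ so that the unit ball is a smallest ball of mass at least $1-\eta/4$. This changes neither the latent scores nor the spatial ranks. For a large $K$ independent of $n$, the inequality $\|x\|\ge K$ implies $\|S_n(x)\|>1-3\eta/4$. So $\mathbb P(\|X_n\|\ge K)\to0$.

Along a subsequence, $P_n$ thus converges to a compactly supported law. By minimality of the ball, this law is not a point mass. By (F1), $X_n\to\nabla\varphi(Z)$ in probability, where $\varphi$ is convex, Lipschitz and not affine.

The variable $\nabla\varphi(Z)$ is a function of $Y$. Otherwise, in the notation of (8), the support of $(\nabla\varphi(Z^0),\nabla\varphi(Z^1))$ contains a point $(x_0,x_1)$ with $x_0\ne x_1$. With positive probability, this pair and its primed copy are both near that point. On that event, $\nu(X_n^0,X_n'^1)$ and $\nu(X_n^1,X_n'^0)$ converge to nearly opposite unit vectors, contradicting (8).

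Let $H$ be the Hessian of $\varphi$, a measure with positive semidefinite values, and let $q$ be the density of $Q$. Integration by parts gives
$$M:=\int q\,dH=E[Z\,\nabla\varphi(Z)^{\mathsf T}]=E[m\,\nabla\varphi(Z)^{\mathsf T}].$$
This matrix is positive semidefinite and nonzero, and its range lies in that of $V$. Choose a unit vector $u\in\operatorname{range}M$.

*Step 2: two such nodes.* We use Gaussian interpolation, in the manner of Pitt (1977) and Hu (1997). Let $C=\Sigma_{jk}$. For $0\le t\le1$, let $q_t$ be the Gaussian density with margins $Q$ and cross-covariance $tC$. It is positive and satisfies $\partial_tq_t=\sum_{a,c}C_{ac}\,\partial_{z_a}\partial_{z'_c}q_t$. Independence of $Y_j$ and $Y_k$, followed by integration by parts, gives

$$
\begin{aligned}
0&=\operatorname{tr}\big\{C^{\mathsf T}\operatorname{Cov}(\nabla\varphi_j(Z_j),\nabla\varphi_k(Z_k))\big\}\\
&=\int_0^1\!\!\iint q_t(z,z')\,\operatorname{tr}\big\{C^{\mathsf T}H_j(dz)\,C\,H_k(dz')\big\}\,dt .
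\end{aligned}
$$

The trace in the integral is a nonnegative measure, so it vanishes. Integrating it against $q_0$ gives $\operatorname{tr}(C^{\mathsf T}M_jCM_k)=0$. Hence $M_j^{1/2}CM_k^{1/2}=0$, and $u_j^{\mathsf T}Cu_k=0$.

*Step 3: nodes with unbounded $m_j$.* Choose points $c_l$ in the support of $m_j$ with $\|c_l\|\to\infty$ and $c_l/\|c_l\|\to u_j$. Then $u_j\in\operatorname{range}V_j$. Fix any $k\ne j$, and put $w=\Sigma_{kj}u_j$.

Let $\bar Z_l$ have the conditional law of $Z_k$ given $\|m_j-c_l\|\le1$. On this event $E(\|Z_j-c_l\|^2\mid Y_j)\le d$, by Lemma 3. Also, $Z_k-\Sigma_{kj}Z_j$ is independent of $Z_j$. Therefore $\bar Z_l/\|c_l\|\to w$ in mean.

Since $Y_j$ and $Y_k$ are independent, $y_k(\bar Z_l)$ has the same law as $Y_k$. We can thus apply (7) at node $k$. Together with monotonicity, it gives
$$
\limsup_nE\big\langle\nu(X_n,X_n'),w\big\rangle_-\le E\Big\|w-\frac{\bar Z_l-Z'}{\|c_l\|}\Big\|.
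$$
The right side tends to zero as $l\to\infty$. Since $\nu$ is antisymmetric, $\langle\nu(X_n,X_n'),w\rangle\to0$ in probability.

For each real $t$, the pairs $(X_n,Z)$ and $(X_n',Z'+tw)$ therefore satisfy (3). Lemma 2 gives $y_k(z+tw)=y_k(z)$ for almost every $z$. So $Y_k$ is independent of $\langle w,Z_k\rangle$, and $V_kw=0$. Whichever kind of node $k$ is, $u_k\in\operatorname{range}V_k$. Hence $u_k^{\mathsf T}\Sigma_{kj}u_j=0$.

Steps 2 and 3 cover every pair of nodes. ∎

### S.8 Proof of Proposition 2

For (i), choose each $u_k$ in turn orthogonal to the at most $d-1$ vectors $D_{kj}u_j$ with $j<k$.

For (iii), consider the pairs $(u,D)$ with $u_j^{\mathsf T}D_{jk}u_k=0$ for all $j<k$. They form a manifold whose dimension is that of the space of matrices $D$ plus $p(d-1)-p(p-1)/2$. This added term is negative when $p\ge2d$. The projection of the manifold to the space of matrices is then a null set.

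For (iv),
$$\sum_{j,k}\langle u_j,u_k\rangle^2=\Big\|\sum_ju_ju_j^{\mathsf T}\Big\|_{\mathrm F}^2\ge p^2/d.$$
Equality holds for unit norm tight frames, which exist for all $p\ge d$ (Benedetto and Fickus, 2003). Subtract the $p$ diagonal terms and divide by two.

For (ii), the set $\{\kappa>0\}$ is open, and it is nonempty by (iv). Since $p\le2d-1$, the complete graph on the nodes has an orientation with all out-degrees at most $d-1$. For an arc $j\to k$, put $D_{jk}=e_ie_1^{\mathsf T}$, using distinct indices $i\ge2$ for the arcs leaving $j$. The map $u\mapsto(u_j^{\mathsf T}D_{jk}u_k)_{j<k}$ vanishes at $(e_1,\dots,e_1)$ and has surjective derivative there. By the implicit function theorem, it still has a zero after any small perturbation of $D$. ∎

### S.9 Proof of Corollary 2

If $p=2$, take $\Sigma'=I$ and use Proposition 2(i) and Theorem 3.

Let $p\ge3$ and $(j,k)=(1,2)$. Let $A_l$ be the first coordinate of $Z_l$ under $\Sigma$. Let $a$ and $c$ be the standardized residuals of $A_1$ and $A_2$ after regression on $A_3,\dots,A_p$. Choose the sign of $c$ so that $r=E[ac]\in[0,1)$. With an independent $G\sim N(0,1)$, put
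$$
W=\frac{\sqrt r}{1+r}(a+c)+\sqrt{\frac{1-r}{1+r}}\;G .
$$
Then $W$ is standard normal and independent of $A_3,\dots,A_p$. Also $E[aW]=E[cW]=\sqrt r$, so $\operatorname{Cov}(a,c\mid W)=0$.

Form a new latent vector with first coordinates $A_1,\dots,A_p$, with $W$ as the second coordinate of node $3$, and with independent standard normal variables elsewhere. Its covariance $\Sigma'$ belongs to $\mathcal C$, and nodes $1$ and $2$ are conditionally independent given the rest. The first coordinates have the same joint law under $\Sigma$ and $\Sigma'$. Proposition 1 gives $\mathcal E_n(\Sigma',\Sigma)=1$. ∎
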